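\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}

\newtheorem{theorem}{\textit{Theorem}}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{\textit{Proposition}}
\newtheorem{assumption}{\textit{Assumption}}
\newtheorem{definition}{\textit{Definition}}
\numberwithin{definition}{section}

\newcommand{\alg}{\textsc{OOD-Charging}\xspace}
\newcommand{\RoE}{\mathsf{RoE}}
\newcommand{\MPC}{\mathsf{MPC}}
\newcommand{\OOD}{\mathsf{OOD}}
\newcommand{\W}{\overline{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Consistency and Robustness for
OOD-Aware Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Li and Sun on charging Electric Vehicles (EVs)
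with Out-of-Distribution (OOD) data. For perturbations bounded by $\W$, it states
that the \alg algorithm is $(1+\cO(\W))$-consistent and
$(\RoE(\MPC)+\cO(\W)+o(1))$-robust, and it gives an explicit bound on the
performance ratio $\RoE(\MPC)$ of the Model Predictive Control (MPC) baseline.
We prove both guarantees by an elementary comparison with one proportional
controller. The proof shows that, under the stated assumptions, they hold for
every feasible policy. The explicit MPC bound cannot be proved: we give a
one-charger counterexample and a valid replacement. The constant hidden in
$\cO(\W)$ must depend on the optimal cost per step, and for robustness our
dependence has the best possible order. Under additional conditions, chiefly on
the prediction horizon, a second short argument gives a stronger guarantee that
is specific to the algorithm.
\end{abstract}

\section{Introduction}

A solar-powered charging station has to set its rates before it knows how much
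energy drivers need or how much the panels will supply. A learned scheduler can
exploit regularities in both, but it may fail once they change. MPC needs no
training, but it relies on what drivers declare. Li and Sun~\cite{LS} combine the
two in \alg, which moves from the MPC action toward the learned action by a
distance that shrinks as Temporal Difference (TD)-errors accumulate.

Their analysis passes through a Wasserstein contraction property of MPC, the
inverse of a KKT matrix, and Kantorovich--Rubinstein duality. It also draws on
three theorems and three lemmas of~\cite{PROP}. The charging dynamics, however,
are very simple, which suggests the following question:

\vspace{3pt}
\textit{How much of the guarantee follows directly from the charging model?}
\vspace{5pt}

\textbf{Main Contributions.} Our answer has three parts.

\textit{A short proof.} The theorem of~\cite{LS} assumes that the optimal cost
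over $T$ steps is at least $\nu T$ for a constant $\nu>0$. A weakly perturbed
station is cheap to run, so this assumption forces $\W$ to be at least a
constant multiple of $\sqrt{\nu}$. Since stage costs are bounded, consistency
and robustness both follow (Theorem~\ref{thm:main}). The whole proof is
Appendix~\ref{app:main}, and it quotes no earlier result.

\textit{Limits of the statement.} We do not prove the last clause of the theorem,
the explicit bound on $\RoE(\MPC)$, because it is false
(Proposition~\ref{prop:false}). We also show that the dependence of our
robustness bound on $\nu$ cannot be improved
(Proposition~\ref{prop:sharp}).

\textit{A guarantee that uses the algorithm.} If the prediction horizon is long
enough but bounded, and initial demands are at most $\W$, the error term improves
to $\cO(\W/\nu)$ (Theorem~\ref{thm:long}).

\textbf{Related Literature.} Three lines of work bear on these results.

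\subsubsection{Learning-augmented algorithms}
Consistency and robustness are used here in the sense of~\cite{PSK}. The model,
the algorithm and the theorem are due to~\cite{LS}, which adapts the
\textsc{PROP} policy of Li, Lin, Ren and Wierman~\cite{PROP}. We know of no
other proof of the theorem. A revised version of~\cite{PROP}, prompted by
A.~Wikum, corrects the proof of its Theorem~5.4 and changes its procedure to
account for transition noise. The proof in~\cite{LS} refers to the earlier
argument. We use neither version.

\subsubsection{Control with inexact predictions}
In linear quadratic control, the competitive ratio of MPC is known to degrade
with prediction error~\cite{Yu,LQC}. Proposition~\ref{prop:false} exhibits this
effect in the constrained charging model.

\subsubsection{Value function arguments}
The proof of Theorem~\ref{thm:long} adapts the long-horizon stability argument
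of Grimm \textit{et al.}~\cite{Grimm}; see also~\cite{GR}. It also uses the
familiar telescoping of TD-errors~\cite{SB}, which turns the algorithm into a
spending rule of ski-rental type.

\textbf{Notation and Conventions.}
We write $[T]=\{0,\ldots,T-1\}$, $\|\cdot\|$ for the Euclidean norm, and $\one$
for the all-ones vector. Our $d_t$, $\eta_t$ and $\rho_t$ are $\Delta\mu_t$,
$\beta_t$ and the radius $R_t$ in~\cite{LS}. Sections~\ref{sec:model}
and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:main}
states the guarantees, Section~\ref{sec:cases} gives the counterexamples, and the
Appendix proves the two theorems.

\section{Problem Formulation}
\label{sec:model}

\subsection{OOD-Aware EV Charging Problem}

\subsubsection{Charging states and actions}
A station with $m$ chargers has state $s_t=(e_t,b_t)$. The vector
$e_t\in\mathbb{R}^m_+$ lists the outstanding demands, and the charging rates
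$b_t$ lie in
\[
\cB\coloneqq\{b\in[0,\overline b]^m:\|b\|_1\le\gamma\}.
\]
An action $a_t\in\cA\coloneqq[\underline a,\overline a]^m$ changes the rates. The
initial state $s_0$ is arbitrary and known.

\subsubsection{Charging dynamics}
Let $\Pi$ be the Euclidean projection onto $\cB$. Then
\begin{equation}
\label{eq:dyn}
\begin{aligned}
e_{t+1}&=[e_t-d_tb_t+\ell_t]^+,\\
b_{t+1}&=\Pi(b_t+\eta_ta_t-\Delta h_t),
\end{aligned}
\end{equation}
except that $e_{t+1,i}=0$ if an EV leaves charger $i$ during $(t,t+1]$. Here
$\Delta$ is the slot length, and $d_t\in[0,\Delta]$ and $\eta_t\in[0,1]$ are
known. The random vectors $\ell_t$ and $h_t$ hold the demands of arriving EVs and
the solar injections. The perturbation is $w_t=(\ell_t,-\Delta h_t)$, and the
linear part of~\eqref{eq:dyn} is given by
\[
A_t=\begin{pmatrix}I&-d_tI\\0&I\end{pmatrix},\qquad
B_t=\begin{pmatrix}0\\\eta_tI\end{pmatrix}.
\]

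\subsubsection{Charging costs}
The stage cost is $c_t(s,a)=\frac12(s^\top Q_ts+a^\top R_ta)$, and $c_t$ alone
denotes the cost incurred at time $t$. A policy $\pi$ has cost
$J(\pi)=\mathbb{E}\sum_{t\in[T]}c_t$. The infimum over state-feedback policies is
$J^\star$.

\subsubsection{Model assumptions}
The assumptions below are those of~\cite{LS}. We give a name to the constant in
the hypothesis $J^\star=\Omega(T)$.

\begin{assumption}
\label{as:1}
For all $t$, $\|A_t\|\le\overline A$, $\|B_t\|\le\overline B$ and
$\|w_t\|\le\W$. The symmetric matrices $Q_t$, $R_t$ and the terminal matrices
$P_t$ have eigenvalues in $[\mu,\xi]$, with $\mu>0$. Also, $J^\star\ge\nu T$ for
a constant $\nu>0$.
\end{assumption}

\begin{assumption}
\label{as:2}
For $t\le t'$ in $[T]$, let $\Phi_{t,t'}$ be the matrix that sends
$(s_t,a_t,\ldots,a_{t'-1},s_{t'})$ to
\[
\big(s_t,\ (s_{\tau+1}-A_\tau s_\tau-B_\tau a_\tau)_{t\le\tau<t'}\big).
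\]
Its smallest singular value is at least $\sigma>0$, that is,
$\|\Phi_{t,t'}^\top y\|\ge\sigma\|y\|$ for all $y$.
\end{assumption}

We make explicit three conventions that are implicit in~\cite{LS}. Rates can be
both raised and lowered, so $\underline a<0<\overline a$. A charger serves one EV
at a time, and its demand is zero while it is vacant. Finally, true and estimated
demands are at most a constant $\overline e$; the proof in~\cite{LS} likewise
works with bounded states. Hence
\begin{equation}
\label{eq:H}
c_t\le H\coloneqq\tfrac12\xi m\big(\overline e^2+\overline b^2
+\max\{\underline a^2,\overline a^2\}\big).
\end{equation}
A demand increases only at an arrival, and then from zero to at most $\W$. Under
every policy, therefore,
\begin{equation}
\label{eq:demand}
e_{t+1,i}\le\max\{\W,\ e_{ti}-d_tb_{ti}\}.
\end{equation}
We call $m,\Delta,\overline b,\gamma,\underline a,\overline a,\overline e,
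\mu,\xi,\sigma$ the \textit{station parameters}. They do not include $\W$, $\nu$
or $T$.

\subsection{Scheduling Baseline: Model Predictive Control}

The scheduler receives declared departure times and predicted perturbations. The
predictions have norm at most $\W$ and need not be accurate. Substituting these
data into~\eqref{eq:dyn} gives the \textit{predicted dynamics}. One step of them
from $(s_{t-1},a_{t-1})$ gives the estimate $\widetilde s_t$, and
$\widetilde s_0=s_0$.

Given a horizon $k_t\ge1$, put $t'=\min\{t+k_t,T-1\}$. MPC minimizes
\begin{equation}
\label{eq:mpc}
\sum_{\tau=t}^{t'-1}c_\tau(z_\tau,u_\tau)+\tfrac12z_{t'}^\top P_{t'}z_{t'}
\end{equation}
over $u_t,\ldots,u_{t'-1}\in\cA$, where $z$ follows the predicted dynamics from
$z_t=\widetilde s_t$. It proposes the first action $\overline a_t$ of a
minimizer, with $\overline a_{T-1}=0$. In~\cite{LS} the horizon is an input of the
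procedure and is set from the declared departures. We allow any horizons.

\section{The OOD-Aware EV Charging Algorithm}
\label{sec:alg}

\subsection{Value-Based Neural Policy}

Let $Q_t^\star(s,a)\ge0$ be the least expected cost from time $t$ onward when $a$
is played in state $s$. Put $V_t^\star(s)=\inf_aQ_t^\star(s,a)$, so that
$V_0^\star(s_0)=J^\star$. The advice consists of functions $\widetilde Q_t$, and
its error is
$\varepsilon=\frac1T\sum_t\|\widetilde Q_t-Q^\star_t\|_\infty$.

\begin{assumption}
\label{as:3}
Each $\widetilde Q_t$ is $L_Q$-Lipschitz in the action, and
$\|\widetilde Q_t-Q_t^\star\|_\infty\le q_T$ for all $t$, where $q_T=o(T)$.
\end{assumption}

\subsection{Scheduling Policy Description}

Fix $\beta>0$. At time $t$, \alg computes $\overline a_t$, a minimizer
$\widetilde a_t$ of $\widetilde Q_t(\widetilde s_t,\cdot)$, and the accumulated
TD-error
\begin{equation}
\label{eq:td}
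S_t=\sum_{\tau<t}\Big(c_\tau
+\max_{a\in\cA}\widetilde Q_{\tau+1}(\widetilde s_{\tau+1},a)
-\widetilde Q_\tau(\widetilde s_\tau,a_\tau)\Big).
\end{equation}
Its \textit{awareness radius} is
$\rho_t=[\|\widetilde a_t-\overline a_t\|-\beta S_t]^+$. The action $a_t$ is the
projection of $\widetilde a_t$ onto the ball of radius $\rho_t$ around
$\overline a_t$. Thus $a_t$ lies on the segment joining the two proposals. It
equals $\widetilde a_t$ when $S_t\le0$, and in particular at $t=0$.

The maximum in~\eqref{eq:td} is as printed in~\cite{LS}, although a minimum is
customary for costs. Theorem~\ref{thm:main} and Propositions~\ref{prop:false}
and~\ref{prop:sharp} hold for both versions. In formulas we denote the algorithm
by $\OOD$.

\section{Theoretical Guarantees}
\label{sec:main}

\begin{definition}
The \textbf{ratio of expectations} of $\pi$ is $\RoE(\pi)=J(\pi)/J^\star$. An
algorithm is \textbf{$k$-consistent} if this ratio is at most $k$ on all
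admissible instances with $\varepsilon=0$. It is \textbf{$l$-robust} if the ratio
is at most $l$ on all those with $\varepsilon>0$.
\end{definition}

Theorem~IV.1 of~\cite{LS} asserts that, under
Assumptions~\ref{as:1}--\ref{as:3} and for some $\beta>0$, \alg is
$(1+\cO(\W))$-consistent and $(\RoE(\MPC)+\cO(\W)+o(1))$-robust. It further
asserts that
\begin{equation}
\label{eq:claimed}
\RoE(\MPC)\le
\frac{2\xi C^2(1+C^2)(1+\overline A^2+\overline B^2)}
{\mu(1-\overline\lambda)^2},
\end{equation}
with constants $C$ and $\overline\lambda<1$ formed from
$\mu,\xi,\overline A,\overline B,\sigma$. Like the hypothesis
$J^\star=\Omega(T)$, the statement concerns large $T$. The constant in $\cO(\W)$
depends on $\nu$, since~\cite{LS} obtains it by dividing a regret bound by
$J^\star$. Proposition~\ref{prop:false} shows that this dependence is
unavoidable and that~\eqref{eq:claimed} is false. The rest of the assertion is
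contained in the next theorem.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is a constant $K$
depending only on the station parameters, and a $T_0$ depending only on these and
$\nu$, such that for $T\ge T_0$ every policy $\pi$ with actions in $\cA$
satisfies
\begin{equation}
\label{eq:main}
\RoE(\pi)\le H/\nu\le K\nu^{-3/2}\,\W .
\end{equation}
In particular, for every $\beta>0$ and all horizons, \alg is
$(1+\cO(\W))$-consistent and $(\RoE(\MPC)+\cO(\W)+o(1))$-robust, and
$\RoE(\MPC)\le H/\nu$.
\end{theorem}

Appendix~\ref{app:main} gives the proof. Since~\eqref{eq:main} holds for all
policies, the guarantee as formulated in~\cite{LS} does not distinguish \alg from
any other scheduler. A regret bound of order $\W T$, which the argument
in~\cite{LS} aims at, would distinguish it. Such a bound fails in general
(Proposition~\ref{prop:sharp}), but it holds under two further conditions.

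\begin{theorem}
\label{thm:long}
There is an integer $\underline k$, depending only on the station parameters,
with the following property. Let Assumptions~\ref{as:1}--\ref{as:3} hold, let
$\|e_0\|_\infty\le\W$, and let $\underline k\le k_t\le\overline k$ for all $t$.
Then, for every $\beta>0$ and with the maximum in~\eqref{eq:td},
\begin{align*}
J(\MPC)&\le K'(\W T+1),\\
J(\OOD)&\le K'(\W T+1+1/\beta)+2q_T,
\end{align*}
where $K'$ depends only on the station parameters and $\overline k$. For
$\beta=1$ and large $T$, \alg is therefore $(1+\cO(\W/\nu))$-consistent and
$(\RoE(\MPC)+\cO(\W/\nu)+o(1))$-robust, with $\cO$-constants independent of
$\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:long}.

\section{Case Studies}
\label{sec:cases}

Three deterministic instances show where the guarantees stop. None is needed for
the proofs of the theorems.

\subsection{Charging Parameters}

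Take $\Delta=d_t=\eta_t=\overline b=\gamma=\overline e=1$, $\cA=[-2,2]^m$,
$s_0=0$ and $\W\le1$. True and predicted solar injections are zero. Cost matrices
are identities unless stated otherwise.

To check Assumption~\ref{as:2}, apply the feedback $a=e-2b$ to the linear system.
The closed-loop matrix has norm $2$ and square zero, and
$\|(s,a)\|\le\sqrt6\|s\|$. This gives a right inverse of $\Phi_{t,t'}$ of norm at
most $3\sqrt6$, so $\sigma=1/8$ works.

In each instance every charger has a departure at least once in four steps, and
any rate vector can be reached in one step. A change of size $x$ in one action
can thus be undone by the next action. Its effect on the demands is $\cO(x)$ and
ends at the next departures. So $Q_t^\star$ is Lipschitz in the action, uniformly
in $t$ and $T$. Consequently Assumption~\ref{as:3} holds for exact advice, and
also for
\begin{equation}
\label{eq:advice}
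\widetilde Q_t(s,a)=V_t^\star(s)+\|a-f_t(s)\|
\end{equation}
with any maps $f_t$ into $\cA$.

\subsection{Impact of Overstated Demands}
\label{sec:over}

Let $m=1$, let $4$ divide $T$, and take any horizons $k_t\ge2$. The $j$-th EV
($j\ge0$) arrives at time $4j+1$ and leaves at time $4j+4$. It declares its
departure correctly. It declares the demand $\W$, while its true demand is
$\kappa\in(0,\W]$.

At an arrival time $t$ we have $b_{t-1}+e_t\ge\kappa$, so each session costs at
least $\kappa^2/4$. Never charging costs $3\kappa^2/2$ per session. Hence
\begin{equation}
\label{eq:opt}
\kappa^2T/16\le J^\star\le3\kappa^2T/8,
\end{equation}
and Assumption~\ref{as:1} holds with $\nu=\kappa^2/16$.

\begin{proposition}
\label{prop:false}
On this instance, both MPC and \alg with exact advice and any $\beta$ have a
ratio of expectations of at least $\W^2/(3072\kappa^2)$.
\end{proposition}

\begin{proof}
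Let $t$ be an arrival time with $b_{t-1},b_t\le\W/32$. Consider any plan from
$\widetilde s_t=(\W-b_{t-1},b_t)$ whose first action is at most $\W/32$. Along
it, $b_{t+1}\le\W/16$ and $e_{t+2}\ge7\W/8$.

Replace its first two actions by $\W/4-b_t$ and $b_{t+2}-\W/4$. Now
$b_{t+1}=\W/4$ and $e_{t+2}\le3\W/4$. The values $e_{t+1}$ and $b_{t+2}$ are
unchanged, and so are all states from the departure at $t+3$ onward. Each of
$a_t^2$, $b_{t+1}^2$ and $a_{t+1}^2$ grows by at most $\W^2/16$. For the last of
these, note that the old plan has $|a_{t+1}|\ge|b_{t+2}-b_{t+1}|$, and that
$(y-v)^2\le(y-p)^2+v^2$ whenever $y\ge0$ and $0\le p\le v$. Meanwhile
$e_{t+2}^2$ drops by at least $13\W^2/64>3\W^2/16$.

The old plan was thus optimal neither for~\eqref{eq:mpc} nor for the true problem
started at $\widetilde s_t$. So $\overline a_t$, $\widetilde a_t$ and every point
between them exceed $\W/32$. For either policy, one of $b_{t-1},b_t,a_t$
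therefore exceeds $\W/32$ at every arrival. The total cost is at least
$\W^2T/8192$, and~\eqref{eq:opt} finishes the proof.
\end{proof}

As $\kappa\to0$, the right side of~\eqref{eq:claimed} stays fixed while
$\RoE(\MPC)$ diverges. This disproves~\eqref{eq:claimed} and shows that the
replacement $H/\nu$ has the right order in $\nu$. It also shows that the
consistency constant must depend on $\nu$.

\subsection{Impact of a Short Horizon}

Let $m=2$ and $T\ge2$, and let $i(t)$ alternate between the chargers. At each
time $t\ge1$, an EV with demand $\W$ arrives at charger $i(t)$, and it leaves at
time $t+1$. Predictions are exact, and $k_t=1$, the time left until that
departure. In $R_t$, raise the diagonal weight of action $i(t)$ to $80$. In
$P_{t+1}$, do the same for rate $i(t)$. As above,
$J^\star\ge(T-1)\W^2/4$, so we may take $\nu=\W^2/8$.

\begin{proposition}
\label{prop:sharp}
On this instance $\RoE(\MPC)\le2$, but some advice satisfying
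Assumption~\ref{as:3} gives $\RoE(\OOD)\ge9/(16\W^2)$ for every $\beta$.
\end{proposition}

\begin{proof}
Write $i=i(t)$ and $j=i(t+1)$. Since $a_t$ does not affect $e_{t+1}$, MPC
minimizes
\[
80a_i^2+a_j^2+80x_i^2+x_j^2,\qquad x=\Pi(b_t+a).
\]
From $b_0=0$ it never charges. Hence $J^\star\le J(\MPC)=(T-1)\W^2/2$, and
$\RoE(\MPC)\le2$.

Now suppose $b_{ti}\ge3/4$. The action $a_i=0$, $a_j=2$ gives $x_i=0$, $x_j=1$ and
value $5$. A minimizer therefore has $|a_i|\le1/4$ and $x_i\le1/4$. If
$x_i+x_j<1$, increasing $x_i$ would bring $x$ closer to $b_t+a$, because
$b_{ti}+a_i\ge1/2$. So $x_j=1-x_i\ge3/4$. By induction, MPC keeps
$b_{t,i(t)}\ge3/4$ from then on.

In~\eqref{eq:advice}, let $f_0$ be the unit vector of charger $i(1)$, and let
$f_t$ be the MPC policy for $t\ge1$. Then \alg reaches $b_{1,i(1)}=1$. Afterwards
its two proposals coincide, so it follows MPC whatever the radius. Its cost is at
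least $9(T-1)/32$.
\end{proof}

As $\W\to0$, the excess over $\RoE(\MPC)$ is at least of order $\W^{-2}$, which
is the order of $\nu^{-3/2}\W$. The exponent $3/2$ in the robustness bound of
Theorem~\ref{thm:main} is therefore optimal.

\subsection{Impact of the TD Convention}

With a minimum in~\eqref{eq:td}, a long horizon does not help.

\begin{proposition}
Take the instance of Section~\ref{sec:over} with $\kappa=\W$, the
advice~\eqref{eq:advice} with $f_t\equiv1$, and a minimum in~\eqref{eq:td}. Then
$J(\OOD)\ge T/4-3/2$ for every $\beta$.
\end{proposition}

\begin{proof}
Put $J=J(\OOD)$ and $G_t=\sum_{\tau<t}|a_\tau-1|$. Estimates are exact, so
telescoping gives
\[
S_t=\sum_{\tau<t}c_\tau+V_t^\star(s_t)-J^\star-G_t\le J-G_t .
\]
Let $t\in[T]$ be the last time with $S_t\ge0$. Then $G_t\le J$ and all later
actions equal $1$, so $G_T\le J+3$. Since $a^2/2+|a-1|\ge1/2$ for all $a$, we also
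have $J+G_T\ge T/2$.
\end{proof}

For $k_t\equiv\underline k$, the baseline costs only $\cO(\W T+1)$. For small
$\W$ and large $T$, the excess ratio is thus again at least of order
$\nu^{-3/2}\W$.

\section{Concluding Remarks}

The consistency and robustness bounds of~\cite{LS} follow from bounded costs and
from the lower bound on $\W$ that $J^\star=\Omega(T)$ imposes. The accompanying
MPC bound is false because it ignores prediction error. Two questions remain.
One is whether the upper limit $\overline k$ in Theorem~\ref{thm:long} can be
removed. The other is which accuracy conditions on the drivers' declarations give
a bound on $\RoE(\MPC)$ that is free of $\nu$.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Set $N=\lceil2/\sigma^2\rceil$ and
$\theta=\min\{1,-\underline a/\overline b,\overline a/\overline b\}$.

\textit{Step 1. Efficiency over a Window.}
Apply Assumption~\ref{as:2} with $t'=t+N$ to the vector $y$ whose $N+1$ blocks
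all equal $(0,v)$, where $v$ is a unit vector. Then do the same with $(v,0)$. The
two values of $\|\Phi_{t,t'}^\top y\|^2$ are $1+\sum\eta_\tau^2$ and
$1+\sum d_\tau^2$, summed over $t\le\tau<t+N$. Both are at least
$\sigma^2(N+1)\ge2$. Since $\eta_\tau\le1$ and $d_\tau\le\Delta$,
\begin{equation}
\label{eq:window}
\sum_{\tau=t}^{t+N-1}\eta_\tau\ge1,\qquad
\sum_{\tau=t}^{t+N-1}d_\tau\ge\frac1\Delta .
\end{equation}

\textit{Step 2. A Proportional Controller.}
For $r\one\in\cB$, consider the policy $a_t=\theta(r\one-b_t)$. Its actions lie in
$\cA$ by the choice of $\theta$. Because $\Pi$ is nonexpansive and fixes $r\one$,
\[
\|b_{t+1}-r\one\|\le(1-\theta\eta_t)\|b_t-r\one\|+\W .
\]
By~\eqref{eq:window}, any $N$ consecutive factors $1-\theta\eta_t$ have product
at most $\exp(-\theta)\le1-\theta/2$. Hence, on every sample path,
\begin{equation}
\label{eq:track}
\|b_t-r\one\|\le(1-\tfrac\theta2)^{\lfloor t/N\rfloor}\sqrt m\,\overline b
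+\frac{2N\W}{\theta}.
\end{equation}

\textit{Step 3. Consistency and Robustness Bounds.}
By~\eqref{eq:H}, $\nu\le H$ and $\RoE(\pi)\le H/\nu$ for every $\pi$. Let
\[
r=r_0\sqrt\nu,\qquad
r_0=\min\Big\{\frac1{2\sqrt{\xi m}},\,
\frac{\min\{\overline b,\gamma/m\}}{\sqrt H}\Big\},
\]
so that $r\one\in\cB$. We claim that $\W>\theta r/(8N)$ once $T$ is large. This
gives~\eqref{eq:main} with $K=8NH/(\theta r_0)$.

Suppose that $\W\le\theta r/(8N)$, and run the controller of Step~2.
By~\eqref{eq:track}, there is a time $t_1$, depending only on the station
parameters and $\nu$, from which $\|b_t-r\one\|\le r/2$. From then on
$r/2\le b_{ti}\le3r/2$ and $|a_{ti}|\le r/2$. By~\eqref{eq:demand}
and~\eqref{eq:window},
\[
e_{t+N,i}\le\max\{\W,\ e_{ti}-r/(2\Delta)\}\qquad(t\ge t_1).
\]
So $e_{ti}\le\W\le r$ for
$t\ge t_2\coloneqq t_1+N\lceil2\Delta\overline e/r\rceil$. At those times
\[
c_t\le\tfrac12\xi m\big(1+\tfrac94+\tfrac14\big)r^2\le\nu/2 .
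\]
Thus $\nu T\le J^\star\le Ht_2+\nu T/2$, which is impossible for
$T\ge T_0\coloneqq2Ht_2/\nu+1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:long}}
\label{app:long}

Put $\Gamma=2\xi N/\theta$ and $\underline k=\lceil8\Gamma^2/\mu^2\rceil$. In this
proof, $\cO$-constants depend only on the station parameters and $\overline k$. We
may assume $\W\le1$, since otherwise~\eqref{eq:H} gives both cost bounds.
By~\eqref{eq:demand}, every demand is at most $\W$ at all times. Together
with~\eqref{eq:track} for $r=0$, this gives
\begin{equation}
\label{eq:Jstar}
J^\star=\cO(\W T+1).
\end{equation}

\textit{Step 1. Cost of the Baseline.}
We show that MPC, started at any time from any reachable state, spends
$\cO(\W T+1)$. Fix a sample path. Let $F_t(b,u)$ be the
objective~\eqref{eq:mpc} evaluated on the states $(0,x_\tau)$ of an empty,
unperturbed station, where
\[
x_t=b,\qquad x_{\tau+1}=\Pi(x_\tau+\eta_\tau u_\tau).
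\]
Put $U_t(b)=\min_uF_t(b,u)$. The horizon is at most $\overline k$ and $\Pi$ is
nonexpansive, so $U_t$ is $\cO(1)$-Lipschitz on $\cB$.

Call the actions $u_\tau=-\theta x_\tau$ \textit{braking}. Under braking,
$\|x_\tau\|$ never increases and shrinks by a factor $1-\theta/2$ every $N$ steps.
Each stage or terminal cost is at most $\xi\|x_\tau\|^2$. Braking from $x$ thus
costs at most $\Gamma\|x\|^2$ over any horizon, and $U_t(b)\le\Gamma\|b\|^2$.

Take $t\le T-2-\overline k$, so that the horizons at $t$ and $t+1$ are not
truncated. The estimate $\widetilde s_t$ is within $\cO(\W)$ of $(0,b_t)$. Each
predicted step raises a demand by at most $\W$ and adds at most $\W$ to the
distance of the rates from $x_\tau$. The MPC objective therefore differs from
$F_t(b_t,u)$ by $\cO(\W)$, uniformly in $u$. For the plan $u$ that MPC selects,
\begin{equation}
\label{eq:F}
F\coloneqq F_t(b_t,u)\le U_t(b_t)+\cO(\W)\le\frac{2\Gamma}{\mu}c_t+\cO(\W),
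\end{equation}
where we used $c_t\ge\mu\|b_t\|^2/2$.

Some $j\in\{t+1,\ldots,t+\underline k\}$ has
$\|x_j\|^2\le2F/(\mu\underline k)$. Starting from $x_{t+1}$, follow $u$ until time
$j$ and then brake. The first term of $F$ is $c_t+\cO(\W)$, so
\[
U_{t+1}(x_{t+1})\le F-c_t+\frac{2\Gamma F}{\mu\underline k}+\cO(\W).
\]
By~\eqref{eq:F} and the choice of $\underline k$, the fraction is at most
$c_t/2+\cO(\W)$. Since $\|b_{t+1}-x_{t+1}\|\le\W$, we obtain
\[
U_{t+1}(b_{t+1})\le U_t(b_t)-c_t/2+\cO(\W).
\]
Sum this inequality over $t$, and bound each of the last $\overline k+1$ costs by
$H$. As $0\le U_t\le\Gamma m\overline b^2$, the total is $\cO(\W T+1)$.

\textit{Step 2. Cost Before the Baseline Takes Over.}
In~\eqref{eq:td}, bound each maximum from below by the value at the action
actually played. The sum telescopes:
\[
S_t\ge\sum_{\tau<t}c_\tau+\widetilde Q_t(\widetilde s_t,a_t)
-\widetilde Q_0(s_0,a_0).
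\]
We have $\widetilde Q_t\ge-q_T$. Also $\widetilde Q_0(s_0,a_0)\le J^\star+q_T$,
because $a_0$ minimizes $\widetilde Q_0(s_0,\cdot)$. Let $D$ be the diameter of
$\cA$. It follows that $\rho_t=0$ whenever
\[
\sum_{\tau<t}c_\tau\ge J^\star+2q_T+D/\beta .
\]
Costs are nonnegative, so once this holds the algorithm follows MPC to the end.
Until then it spends at most $J^\star+2q_T+D/\beta+H$. Step~1
and~\eqref{eq:Jstar} now give both cost bounds.

\textit{Step 3. Consistency and Robustness Bounds.}
By~\eqref{eq:main}, $\W\ge H\sqrt\nu/K$, so $\W T\ge1$ for all $T$ beyond a
threshold depending only on the station parameters and $\nu$. For $\beta=1$,
division by $J^\star\ge\nu T$ gives
\[
\RoE(\OOD)\le\frac{3K'\W}{\nu}+\frac{2q_T}{\nu T}.
\]
The last term is $o(1)$, and we may take $q_T=0$ when $\varepsilon=0$.
\hfill$\square$

\end{document}
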